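# A Short Convergence Proof for the Self-Adaptive Trust Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Hei's theorem that the self-adaptive trust region algorithm satisfies $\liminf\|g_k\|=0$. The hypotheses are a uniformly continuous gradient, function values bounded below, sufficient model reduction, and Powell's growth condition on the model Hessians. Powell's summability lemma, on which the earlier proofs rest, is replaced by one telescoping inequality. The proof covers exact solutions of the subproblem and approximate solutions that are not too short, with a nonnegative acceptance threshold below the threshold for enlarging the radius. Two examples show that the conclusion can fail for shorter steps or a higher acceptance threshold.

*Key words:* Trust region, Global convergence, Unbounded Hessian approximations, Potential function.

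## 1. Introduction

This note concerns the convergence of a trust region method for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable. Given an iterate $x_k$, its gradient $g_k=\nabla f(x_k)$, a symmetric matrix $B_k$ and a radius $\Delta_k>0$, the method obtains a step $d_k$ from the subproblem

$$\min_{\|d\|\le\Delta_k}\ \Phi_k(d):=g_k^Td+\tfrac12 d^TB_kd. \tag{1.2}$$

All norms are 2-norms. The quality of the step is measured by

$$\rho_k:=\frac{Ared_k}{Pred_k}=\frac{f(x_k)-f(x_k+d_k)}{\Phi_k(0)-\Phi_k(d_k)}. \tag{1.3}$$

In the self-adaptive algorithm of Hei [1], the next radius is $R(\rho_k)\|d_k\|$ for a suitable function $R$. The main result of [1], Theorem 4.4, states that $\liminf\|g_k\|=0$. The matrices $B_k$ may be unbounded, provided that

$$\sum_{k=1}^{\infty}\frac1{M_k}=+\infty,\qquad M_k:=1+\max_{1\le i\le k}\|B_i\|. \tag{1.4}$$

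Results of this kind go back to Powell [2]. If the gradients stay away from zero, the decrease of $f$ bounds the sum of $1/M_k$ over the successful iterations. The difficulty is to bound the sum over the others. For this, [1] quotes a lemma of Powell from the book [3]. The same lemma is used by Grapiglia, Yuan and Yuan [4], and by Rieussec and Bastin [5, Lemma 3.3], whose recent framework includes step-driven radius updates when the gradient is Lipschitz. The usual proof of the lemma splits the indices according to the proportion of successes so far. It bounds one class by a geometric series and compares the other, in blocks, with the successful subsequence.

Our aim is to remove this counting argument. We use instead the inequality

$$\sum_{k=1}^N a_k\Big(1-\frac{\Delta_{k+1}}{\Delta_k}\Big)\le\Delta_1, \tag{1.5}$$

which holds for every nonincreasing sequence with $0<a_k\le\Delta_k$. It follows by comparing the integral of a monotone function with a rectangle. The convergence theorem is then obtained by summing one estimate over all iterations, with no subsequences and no quoted results.

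The other ingredients are known. The inductive lower bound on the radius is the classical one; see [2], [6], and the estimate in terms of step length in [5, Theorem 2.2]. Potentials that combine $f$ with a function of the radius are familiar from stochastic trust region methods [7]. Telescoping $\ln\Delta_k$ is the standard way to count unsuccessful iterations [8, Lemma 2.3.1]. Inequality (1.5) is a version of that count with decreasing weights, and we are not aware of its earlier use in this setting.

## 2. R-Functions

We recall the class of update functions introduced in [1].

**Definition 2.1.** *Let $0<c_2<1$, $0<\beta<1$, $0<\gamma_1<1-\beta$, $\gamma_2>0$ and $M>1+\gamma_2$. An* R-function *with threshold $c_2$ is a nondecreasing function $R$ on $\mathbb R$ with limits $\beta$ at $-\infty$ and $M$ at $+\infty$, such that $R(t)\le1-\gamma_1$ for $t<c_2$ and $R(c_2)=1+\gamma_2$.*

The restriction $\beta>0$ is part of the algorithm in [1]. Apart from monotonicity, we need only the immediate consequences

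$$\beta\le R(t)\le 1-\gamma_1\quad(t<c_2),\qquad\quad 1<R(t)\le M\quad(t\ge c_2). \tag{2.1}$$

## 3. The Self-Adaptive Trust Region Algorithm

**Algorithm 3.1.** *(SATR, [1])*

Step 1. *Choose $x_1$, a symmetric $B_1$, $\Delta_1>0$, $tol\ge0$, thresholds $0\le c_1<c_2<1$, and an R-function $R$ with threshold $c_2$. Put $k=1$.*

Step 2. *Stop if $\|g_k\|\le tol$. Otherwise obtain $d_k$ by solving (1.2).*

Step 3. *Put $x_{k+1}=x_k+d_k$ if $\rho_k>c_1$, and $x_{k+1}=x_k$ if not. Put*

$$\Delta_{k+1}=R(\rho_k)\|d_k\|. \tag{3.1}$$

Step 4. *Choose a symmetric $B_{k+1}$, increase $k$ by one, and return to Step 2.*

Step 1 is printed in [1] with $c_1>1$. This is a misprint: the values recommended there are $c_1=0$ and $c_2=0.25$, and Example 5.1 shows that convergence can fail whenever $c_1\ge c_2$.

We also allow Step 2 to return an approximate solution with $\|d_k\|\le\Delta_k$, provided that

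$$R(\theta)\|d_k\|\ge\min\Big\{\Delta_k,\ \frac{\kappa\|g_k\|}{M_k}\Big\} \tag{3.2}$$

for some constants $\theta\in[c_2,1)$ and $\kappa\in(0,1]$ independent of $k$.

*An exact solution always satisfies (3.2)*, with $\theta=c_2$ and $\kappa=1$. Indeed, either $\|d_k\|=\Delta_k$, or $d_k$ is an interior minimizer. In the second case $B_kd_k=-g_k$, so $\|d_k\|\ge\|g_k\|/M_k$.

The proof in [1] relies on a property of this kind as well, since its Lemma 4.2 ends by equating the length of a short step with the radius. Example 5.2 shows that the theorem is false for approximate solutions if no such property is required.

## 4. The Global Convergence of the Algorithm

We consider a run of Algorithm 3.1 that does not stop.

**Assumption 4.1.**

**(i)** *The sequence $\{f(x_k)\}$ is bounded below.*

**(ii)** *$\nabla f$ is uniformly continuous on $\mathbb R^n$.*

**(iii)** *There is $\delta>0$ such that, for all $k$,*

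$$Pred_k\ge\delta\|g_k\|\min\Big\{\Delta_k,\ \frac{\|g_k\|}{1+\|B_k\|}\Big\}. \tag{4.1}$$

**(iv)** *Condition (1.4) holds.*

These are the assumptions of [1], except that [1] requires $\{x_k\}$ to be bounded, which implies (i).

Since $g_k\ne0$, (4.1) and (3.1) show inductively that $Pred_k>0$, $d_k\neq0$ and $\Delta_{k+1}>0$. Since $c_1\ge0$, the values $f(x_k)$ are nonincreasing. We begin with the lower bound on the radius.

**Lemma 4.2.** *Suppose that (ii) and (iii) hold and that $\|g_k\|\ge\epsilon>0$ for all $k$. Then there is $\tau>0$ such that $a_k:=\tau/M_k$ satisfies*

$$\Delta_k\ge a_k\quad\text{and}\quad Pred_k\ge\delta\epsilon a_k\qquad\text{for all }k. \tag{4.2}$$

*Proof.* Let $\omega(r)=\sup\{\|\nabla f(x)-\nabla f(y)\|:\|x-y\|\le r\}$. By (ii), we can choose $0<\tau\le\min\{\Delta_1,\kappa\epsilon\}$ so small that

$$\omega(\tau/\beta)+\tau/\beta\le(1-\theta)\beta\delta\epsilon.$$

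As $\tau\le\epsilon$, the first inequality in (4.2) implies the second by (4.1). The first holds for $k=1$. Assume it for $k$. Since $a_{k+1}\le a_k$, it suffices to prove $\Delta_{k+1}\ge a_k$.

If $\beta\|d_k\|\ge a_k$, this follows from $R\ge\beta$. Otherwise $\|d_k\|\le M_k\|d_k\|<\tau/\beta$, and the mean value theorem gives

$$|Ared_k-Pred_k|\le\big(\omega(\|d_k\|)+M_k\|d_k\|\big)\|d_k\|\le(1-\theta)\delta\epsilon a_k\le(1-\theta)Pred_k.$$

Hence $\rho_k\ge\theta$, and (3.2) gives $\Delta_{k+1}\ge R(\theta)\|d_k\|\ge\min\{\Delta_k,\kappa\epsilon/M_k\}\ge a_k$. **Q.E.D.**

The next lemma takes the place of Powell's.

**Lemma 4.3.** *Let $\{a_k\}$ and $\{\Delta_k\}$ be any sequences with $0<a_{k+1}\le a_k\le\Delta_k$ for all $k$. Then (1.5) holds for every $N$.*

*Proof.* For $t>0$ put $h_k(t)=\min\{1,a_k/t\}$, and let $V_k=\int_0^{\Delta_k}h_k(t)\,dt$. Because $h_k(t)$ is nonincreasing in $k$ and in $t$,

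$$V_{k+1}-V_k\le\int_{\Delta_k}^{\Delta_{k+1}}h_k(t)\,dt\le h_k(\Delta_k)(\Delta_{k+1}-\Delta_k)=-a_k\Big(1-\frac{\Delta_{k+1}}{\Delta_k}\Big),$$

whichever of $\Delta_k$ and $\Delta_{k+1}$ is larger. Sum over $k\le N$, and use $V_1\le\Delta_1$ and $V_{N+1}\ge0$. **Q.E.D.**

We can now prove Hei's theorem.

**Theorem 4.4.** *Let Algorithm 3.1 generate an infinite sequence, with (1.2) solved exactly or, more generally, approximately subject to (3.2). Under Assumption 4.1,*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{4.3}$$

*Proof.* Suppose not. As no $g_k$ vanishes, there is $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. Take $a_k=\tau/M_k$ from Lemma 4.2 and put $C=M/(c_2\delta\epsilon)$. We claim that every iteration satisfies

$$\gamma_1a_k\le a_k\Big(1-\frac{\Delta_{k+1}}{\Delta_k}\Big)+C\big(f(x_k)-f(x_{k+1})\big). \tag{4.4}$$

Note that $\Delta_{k+1}/\Delta_k\le R(\rho_k)$ by (3.1). If $\rho_k<c_2$, the first term on the right is at least $\gamma_1a_k$ and the second is nonnegative. If $\rho_k\ge c_2$, the first term is at least $(1-M)a_k$. In this case the step is accepted, so the second term is at least $Cc_2Pred_k\ge Ma_k$. Since $\gamma_1<1$, this proves (4.4).

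Summing (4.4) and applying Lemma 4.3, we obtain

$$\gamma_1\tau\sum_{k=1}^N\frac1{M_k}\le\Delta_1+C\Big(f(x_1)-\inf_k f(x_k)\Big)\qquad\text{for all }N.$$

The right side is finite by (i), which contradicts (iv). **Q.E.D.**

**Remark 4.5.** Powell's lemma, as quoted in [1, Lemma 4.3], is itself a consequence of (1.5). Let $M_k>0$ be nondecreasing and $\Delta_k\ge a_k=\tau/M_k>0$. Suppose that $\Delta_{k+1}\le\beta_1\Delta_k$ for $k$ in a set $I$, and $\Delta_{k+1}\le\beta_2\Delta_k$ for $k\notin I$, where $\beta_1>0$ and $0<\beta_2<1$. Then (1.5) gives

$$(1-\beta_2)\sum_{k\notin I}a_k\le\Delta_1+\beta_1\sum_{k\in I}a_k.$$

Thus $\sum_{k\in I}1/M_k<\infty$ implies $\sum_k1/M_k<\infty$.

## 5. Two Examples

The examples below justify the two conventions of Section 3 and play no part in the proof. In both, $n=1$, $f(x)=x^2/2$, $tol=0$, and $R$ is any R-function. The matrices $B_k$ are constant and the iterates are bounded, so parts (i), (ii) and (iv) of Assumption 4.1 hold, also in the form stated in [1].

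**Example 5.1.** *The condition $c_1<c_2$ cannot be omitted.* Suppose that $c_1\ge c_2$. Put $s=2-c_2$, $B_k=1/s$, $x_1=1$ and $\Delta_1=2$. The exact solution of (1.2) is $d_1=-s$, and

$$Pred_1=s/2,\qquad Ared_1=s-s^2/2,\qquad \rho_1=2-s=c_2.$$

Condition (4.1) holds with $\delta=1/2$. The step is rejected and $\Delta_2=(1+\gamma_2)s>s$. The same step is therefore computed and rejected at every iteration, and $g_k=1$ for all $k$.

**Example 5.2.** *For approximate solutions, (3.2) cannot be omitted, and its factor $R(\theta)$ cannot be replaced by any constant $\sigma>R(1)$.* Let $0\le c_1<c_2$ and $r=R(1)/\sigma<1$. Take

$$B_k=1,\qquad x_1=2,\qquad \Delta_1=1-r,\qquad d_k=-\Delta_k/\sigma.$$

The model is exact, so $\rho_k=1$, every step is accepted, and $\Delta_{k+1}=r\Delta_k$. Hence $\sum_k|d_k|=1/\sigma<1$ and $1<x_k\le2$ for all $k$. Moreover,

$$Pred_k=|d_k|\big(x_k-\tfrac12|d_k|\big)\ge\frac{|g_k|\Delta_k}{2\sigma}.$$

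Thus (4.1) holds and $\sigma|d_k|=\Delta_k$, yet $g_k>1$ for all $k$.
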